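# The Limit Set of No-Policy-Regret Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy regret evaluates a player against deviations to which the opponents are allowed to react. The main theorem of Arora, Dinitz, Marinov and Mohri (2018) states that two players with constant memory and no policy regret converge to the set of *policy equilibria*. We show that this statement fails in a $3\times2$ game, and we determine the true limit set. It is given by a polytope of *correlated policy equilibria*, for any number of players, any memory $m$, and any class of deviations between fixed actions and swap functions. Play approaches this polytope at a rate linear in the average policy regret. Conversely, each of its outcomes is reached at rate $O((m/T)^{1/3})$ by algorithms that also guarantee policy regret $O(m^{1/3}T^{2/3})$ against every $m$-memory bounded adversary. We then prove a folk theorem with the sharp margin $1/m$, identify the limit set when the memory grows with the horizon, and show that the price of anarchy guarantees of smooth games do not extend to policy equilibria.

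## 1 Introduction

In online learning, a player chooses actions $a_1,a_2,\dots$ and collects in round $t$ a utility $u_t(a_1,\dots,a_t)$. The dependence on earlier actions models an environment that reacts, as a rival seller reacts to a price cut. *External regret* ignores this reaction, because it changes only the last argument of $u_t$. *Policy regret* (Arora et al., 2012) changes the earlier arguments too. With memory $m$, the policy regret with respect to an action $a$ is

$$\sum_{t=m+1}^T \big[u_t(a_1,\dots,a_{t-m-1},a,\dots,a)-u_t(a_1,\dots,a_t)\big].$$

When the environment consists of other learners, a notion of regret determines a set of possible long-run outcomes. For external regret this is exactly the set of coarse correlated equilibria (CCEs). Play converges to that set, and each of its points is the limit of some no-regret algorithms.

Arora, Dinitz, Marinov and Mohri (2018), henceforth ADMM, raised the corresponding question for policy regret. They introduced policy equilibria, in which a pair of reaction functions is drawn afresh in each round. Their main result (Theorem 4.8 there) asserts that play without policy regret converges to this set. It concerns two players, constant memory and deviations to fixed actions, and it comes with no rate and no converse. They ask what happens with more players, with growing memory and with swap deviations, and whether policy equilibria of smooth games are efficient.

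We first show that the set of policy equilibria is too small for that theorem to hold (Theorem 3.2). Over time, the reaction function in force can become correlated with the recent history, and a policy equilibrium requires the two to be independent. Dropping this requirement gives the notion of a *correlated policy equilibrium*.

Our main result, Theorem 4.2, shows that these equilibria describe the limits of no-policy-regret play exactly. It holds for $n$ players, every memory and swap deviations, and both directions are quantitative. The conclusion of ADMM is recovered when the players' reactions settle down (Corollary 4.3).

The harder direction is to reach a given equilibrium with algorithms that remain safe against other opponents. An opponent may follow the equilibrium path perfectly and yet fail to react to deviations as the equilibrium prescribes. The player can then suffer linear policy regret with no sign of it in the observed play. Our algorithms detect this through rare random experiments.

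Finally, we describe the limit set in terms of the stage game. For fixed-action deviations, it contains every distribution that gives each player $1/m$ more than their pure maximin value, and $1/m$ cannot be lowered (Theorem 4.5). If $m\to\infty$ and $m=o(T)$, the limit set consists of all distributions that give each player at least that value, even under swap deviations (Corollary 4.6). The question on smooth games has a negative answer, already for the original definition of ADMM (Theorem 4.7).

## 2 Related work

Losses with memory were studied by Merhav et al. (2002). Arora et al. (2012) defined policy regret and obtained bandit bounds of order $T^{2/3}$ by mini-batching, a technique they also applied to swap deviations. Dekel et al. (2014) showed that this order is optimal under bandit feedback, up to logarithmic factors. Nguyen-Tang and Arora (2024) and Arora (2026) bound the policy regret of a single learner in Markov games. Zinkevich (2005) proposed an earlier counterfactual regret for repeated games. Liu et al. (2026) study a regret with history-dependent comparators, use occupancy measures on recent histories, and relate their regret to subgame perfect equilibria. Hartline et al. (2024) discuss policy equilibria as a form of algorithmic collusion. We know of no earlier correction of, or converse to, the theorem of ADMM.

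Without memory, the link between regret and equilibrium is due to Foster and Vohra (1997) and Hart and Mas-Colell (2000), among others. The closest predecessor of our converse is Theorem 1 of Brown et al. (2023), which reaches any $\Phi$-equilibrium with algorithms that keep their regret guarantees against other opponents. See also Maiti et al. (2026) and the proof of Theorem 4.9 of ADMM. These constructions follow a common plan and switch to a standard algorithm when the observed play leaves it. We borrow this template. Our addition is a test of the opponents' counterfactual behavior.

Folk theorems for discounted games with bounded recall are stated relative to minmax values (Barlo et al., 2016). The lower, pure maximin threshold that arises here also appears for the translucent players of Halpern and Pass (2013) and for the inductive agents of Oesterheld et al. (2023). Smooth games are due to Roughgarden (2015).

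## 3 Policy regret in strategic environments with many players

**Game definition:** There are $n\ge2$ players with finite action sets $\mathcal A_i$ and utilities $u_i:\mathcal A\to[0,1]$, where $\mathcal A=\prod_i\mathcal A_i$. We write a profile as $x=(x^i,x^{-i})$ and extend $u_i$ linearly to distributions. Player $i$ has a set $\Phi_i$ of maps $\mathcal A_i\to\mathcal A_i$ that contains the constant maps. *Fixed-action deviations* means that each $\Phi_i$ contains nothing else. Maps act on sequences coordinatewise. The profile in round $t$ is $x_t$, the *window* is $h_t=(x_{t-m},\dots,x_{t-1})$, and $h_t^i$ lists the actions of $i$ in it. Throughout, $m\ge1$, and $C$ denotes constants that depend only on $n$ and the sizes $|\mathcal A_i|$.

**Algorithms of the players:** An algorithm maps a private random seed and the past profiles to an action. The seeds are independent. For $t>m$ and $w\in\mathcal A_i^m$, consider the following replay. Keep the seeds and the first $t-m-1$ rounds, make player $i$ play $w$ in the next $m$ rounds, and let the others run their algorithms. Let $g_t^i(w)\in\mathcal A_{-i}$ be what the others then play in round $t$. We call $g^i_t$ the *response* to player $i$. It includes the opponents' reactions to one another, and it satisfies $g_t^i(h_t^i)=x_t^{-i}$.

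**Definition 3.1.** The $m$-memory policy regret of player $i$ with respect to $\phi\in\Phi_i$ is

$$P_i(T,\phi)=\sum_{t=m+1}^T\Big[u_i\big(\phi(x_t^i),\,g_t^i(\phi(h_t^i))\big)-u_i(x_t)\Big].$$

We put $P(T)=\max\{0,\max_{i,\phi}P_i(T,\phi)\}$. The play has *no policy regret* if $P(T)=o(T)$.

For two players and fixed-action deviations this is the regret of ADMM, with memory counted as in their Section 4 and the first $m$ rounds omitted. An *$m$-memory bounded adversary* for player $i$ is a sequence of maps $\tilde g_t$, fixed in advance, that sets $x_t^{-i}=\tilde g_t(h_t^i)$. For $t\le m$ it uses the shorter history. Against such an adversary, $g_t^i=\tilde g_t$.

We now recall the equilibria of ADMM (their Definitions 4.5 and 4.6, and their Appendix C). Let $n=2$, and let $\pi$ be a distribution over pairs of maps $g^1:\mathcal A_1^m\to\mathcal A_2$ and $g^2:\mathcal A_2^m\to\mathcal A_1$. Drawing a pair independently in each round and playing $(g^2(h^2),g^1(h^1))$ defines a Markov chain on windows. Let $\gamma$ be a stationary distribution of the chain and $\sigma$ the resulting distribution of play. Let $\sigma_a$ be the law of $(a,g^1(a,\dots,a))$, and define $\sigma_b$ symmetrically. This is a *policy equilibrium* if $u_1(\sigma)\ge u_1(\sigma_a)$ and $u_2(\sigma)\ge u_2(\sigma_b)$ for all $a,b$. Write $S_m$ for the set of tuples $(\sigma,(\sigma_a),(\sigma_b))$ obtained in this way.

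Theorem 4.8 of ADMM asserts that the empirical versions of these distributions approach those of policy equilibria. This fails even for the first component, and even after taking convex hulls or changing the memory.

**Theorem 3.2.** *There are a $3\times2$ game and two deterministic algorithms, each depending only on the round and the opponent's last action, with the following properties. For every $m$ and $T$ we have $P(T)\le1/2$. The empirical distribution of play converges to some $\sigma^\star$. For every $m'\ge1$, $\sigma^\star$ is at positive distance from the convex hull of the distributions of play of policy equilibria with memory $m'$.*

The game is the following.

| | $c$ | $d$ |
|---|---|---|
| $0$ | $(1,1)$ | $(0,0)$ |
| $1$ | $(1/2,1)$ | $(1/2,0)$ |
| $2$ | $(2/3,1)$ | $(2/3,0)$ |

Player 1 alternates between $1$ and $0$. Player 2 plays $c$ if the last action of player 1 agreed with this alternation, and $d$ otherwise. Constant play of $0$ is thus punished half of the time, although $d$ is never actually played. Reaction functions drawn independently of the past cannot do this.

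The example also locates a gap in the proof of ADMM. That proof builds a distribution $\hat\pi$ from the actual play and a distribution $\hat\pi_a$ from the counterfactual play. It then treats the two as having the same marginal on the functions of player 2. Here the first never produces $d$, while the second does.

## 4 Correlated policy equilibrium

The example suggests keeping track of the window and the responses jointly. A *record* is a triple $z=(h,x,g)$, where $h=(h(1),\dots,h(m))\in\mathcal A^m$, $x\in\mathcal A$, and $g=(g^1,\dots,g^n)$ consists of maps $g^i:\mathcal A_i^m\to\mathcal A_{-i}$ with $g^i(h^i)=x^{-i}$. For a record $z$ define

$$h^+=(h(2),\dots,h(m),x),\qquad y_{i,\phi}=\big(\phi(x^i),g^i(\phi(h^i))\big),\qquad r_{i,\phi}(z)=u_i(y_{i,\phi})-u_i(x).$$

**Definition 4.1.** For $\epsilon\ge0$, a distribution $\mu$ over records is an *$\epsilon$-correlated policy equilibrium* if

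1. $h$ and $h^+$ have the same law under $\mu$, and
2. $\mathbb E_\mu[r_{i,\phi}]\le\epsilon$ for all $i$ and all $\phi\in\Phi_i$.

The *outcome* of a distribution $\mu$ over records is $\operatorname{out}(\mu)=(\sigma,(\sigma_{i,\phi})_{i,\phi})$, where $\sigma$ is the law of $x$ and $\sigma_{i,\phi}$ is the law of $y_{i,\phi}$. For $\epsilon=0$, let $\mathcal E_m$ be the set of equilibria, $\mathcal O_m$ the set of their outcomes, and $\Sigma_m$ the set of their distributions of play $\sigma$.

The constraints are linear, so all three sets are polytopes. They are nonempty: draw $h(1),\dots,h(m),x$ independently from a correlated equilibrium and let $g^i\equiv x^{-i}$.

For two players, $x$ is determined by $(h,g)$. With fixed-action deviations, the policy equilibria of ADMM are then precisely the members of $\mathcal E_m$ of product form $\gamma\times\pi$. In particular $S_m\subseteq\mathcal O_m$. Appendix C gives an equilibrium that is not a product.

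### 4.1 Convergence to the set of correlated policy equilibria

Each round $t>m$ produces a record $z_t=(h_t,x_t,g_t)$. Let $\hat\mu_T$ be the empirical distribution of $z_{m+1},\dots,z_T$, and let $\hat\sigma_T$ be that of $x_{m+1},\dots,x_T$.

**Theorem 4.2 (main result).** *Fix an $n$-player game, deviation sets $\Phi_i$ and a memory $m$.*

**(i)** *For all algorithms, all seeds and all $T\ge2m$, the distribution $\hat\mu_T$ is within $\ell_1$ distance $2m/T$ of a $\frac{P(T)+m}{T}$-correlated policy equilibrium. Moreover,*

$$\operatorname{dist}_1(\hat\mu_T,\mathcal E_m)\le H\,\frac{P(T)+m}{T},$$

*where $H$ depends only on the game, the sets $\Phi_i$ and $m$.*

**(ii)** *For every $\epsilon$-correlated policy equilibrium $\mu$, with distribution of play $\sigma$, there are algorithms $\mathrm{Alg}_1,\dots,\mathrm{Alg}_n$ such that the following hold for all $T\ge2m$.*

- **(a)** *Against every $m$-memory bounded adversary and for every $\phi\in\Phi_i$, $\mathrm{Alg}_i$ satisfies $\mathbb E[P_i(T,\phi)]\le\epsilon T+Cm^{1/3}T^{2/3}$.*
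- **(b)** *When the algorithms play one another, for every value of the seeds,*
$$P(T)\le\epsilon T+Cm^{1/3}T^{2/3}\qquad\text{and}\qquad\|\operatorname{out}(\hat\mu_T)-\operatorname{out}(\mu)\|_1\le C(m/T)^{1/3}.$$
- **(c)** *For each $i$ there is an $m$-memory bounded adversary against which $\mathrm{Alg}_i$ produces $\|\hat\sigma_T-\sigma\|_1\le C(m/T)^{1/3}$.*

*In particular, the empirical outcome of play with no policy regret converges to $\mathcal O_m$, and every point of $\mathcal O_m$ is the limit of such play.*

No smaller closed set can therefore replace $\mathcal O_m$. Part (a) shows that the failure in Theorem 3.2 persists for learning algorithms with worst-case guarantees. Part (c) shows that the algorithms reach $\sigma$ even against an opponent to whom the guarantee in (a) applies.

The conclusion of ADMM does hold under an additional hypothesis. In their model there are two players with fixed-action deviations, and each algorithm maps the opponent's past actions to a mixed action. Let $p_t^i(w)$ be the mixed action of the opponent of $i$ in round $t$ when the last $m$ actions of $i$ are replaced by $w$.

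**Corollary 4.3.** *In this model, suppose that $P(T)=o(T)$ almost surely. Then the averaged mixed actions $(\hat\sigma,(\hat\sigma_a),(\hat\sigma_b))$ of ADMM converge to $\mathcal O_m$ almost surely. They converge to $S_m$ almost surely if, in addition, there are possibly random $p^i(w)$ such that $\frac1T\sum_{t\le T}\|p_t^i(w)-p^i(w)\|_1\to0$ almost surely for all $i$ and $w$.*

### 4.2 Sketch of proof of the main result

For part (i), we close the sequence of play into a cycle. This makes the empirical distribution exactly stationary and adds only $m$ records.

For part (ii), we divide time into phases, where phase $q$ has $q$ blocks of about $mq$ rounds. We first turn $\mu$ into a deterministic schedule of records whose running outcome stays close to $\operatorname{out}(\mu)$ (Lemma B.1). Once per phase, at a secret random time, each player carries out an *audit*: they deviate for $m$ rounds and compare the opponents' reaction with the scheduled response. Within a block, everyone gives way to a player who deviates first and alone. Because of this rule, audits never raise a false alarm in self-play (Lemma B.2).

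A player can therefore abandon the schedule for good after a single failed audit. The probability of doing so in a phase is at least the fraction of possible audits that the adversary would fail. These fractions, summed over the phases in which the player still follows the schedule, have expectation at most one (Lemma B.3). False responses thus cost about one phase in total. After $Q$ phases, $T$ is of order $mQ^3$, and every error term is $O(mQ^2)=O(m^{1/3}T^{2/3})$.

### 4.3 Relation to CCEs and to the folk theorem

The number of records is doubly exponential in $m$. For fixed-action deviations there is a much smaller description.

**Proposition 4.4.** *For fixed-action deviations, $\mathrm{CCE}\subseteq\Sigma_1\subseteq\Sigma_2\subseteq\cdots$. The set $\Sigma_m$ is a linear image of an explicit polytope with $|\mathcal A|^2m^n$ variables and $O(|\mathcal A|^2m^n+\sum_i|\mathcal A_i|)$ constraints.*

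For fixed $n$ one can thus optimize over $\Sigma_m$ in time polynomial in $m$ and the size of the game. To see where the hierarchy leads, define

$$\underline u_i(a)=\min_{b\in\mathcal A_{-i}}u_i(a,b),\qquad v_i=\max_a\underline u_i(a),\qquad V_\delta=\{\sigma:\ u_i(\sigma)\ge v_i+\delta\text{ for all }i\}.$$

**Theorem 4.5.** *For fixed-action deviations,*

$$V_{1/m}\subseteq\Sigma_m\subseteq V_0 .$$

*For every $m$ and every $0\le\delta<1/m$, there is a $2\times2$ game with $V_\delta\not\subseteq\Sigma_m$. For arbitrary $\Phi_i$, each $\sigma\in V_0$ is the distribution of play of an $\epsilon$-correlated policy equilibrium with $\epsilon=\max_i|\mathcal A_i|/m$.*

Since $C$ in Theorem 4.2 does not depend on $m$, we can let the memory, and with it the algorithms, depend on the horizon.

**Corollary 4.6.** *Let $m_T\to\infty$ with $m_T=o(T)$, and let the $\Phi_i$ be arbitrary. There is a sequence of $T$-round plays with $m_T$-memory policy regret $o(T)$ and $\hat\sigma_T\to\sigma$ if and only if $\sigma\in V_0$. The algorithms can be chosen to have expected policy regret $o(T)$ against all $m_T$-memory bounded adversaries as well.*

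So the distinction between fixed-action and swap deviations, which separates CCEs from correlated equilibria, disappears as the memory grows.

We turn to efficiency. Let $W=\sum_iu_i$ and $\mathrm{OPT}=\max_xW(x)$. A game is *$(\lambda,\kappa)$-smooth* if $\sum_iu_i(\bar x^i,x^{-i})\ge\lambda W(\bar x)-\kappa W(x)$ for all profiles $x,\bar x$. Its CCEs have welfare at least $\frac{\lambda}{1+\kappa}\mathrm{OPT}$. The analogous argument for costs bounds the cost of CCEs in affine congestion games by $5/2$ times the optimum (Roughgarden, 2015).

**Theorem 4.7.** *Let $m$ and the $\Phi_i$ be arbitrary.*

1. *Let $0<\lambda\le1$ and $\kappa\ge0$. In a two-player $(\lambda,\kappa)$-smooth game, every $\sigma\in\Sigma_m$ has $W(\sigma)\ge\max\{\lambda-\kappa,0\}\,\mathrm{OPT}$. In some such game with $\mathrm{OPT}=1$, equality holds for a policy equilibrium in the sense of ADMM.*
2. *Over $n$-player congestion games with affine costs and nonnegative coefficients, the worst ratio of the cost of $\sigma\in\Sigma_m$ to the optimal cost is exactly $n$.*

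For example, in a $(1,1)$-smooth game every CCE attains at least half of the optimal welfare, while a policy equilibrium can have welfare zero.

## 5 Discussion

Correlated policy equilibria play the role for policy regret that CCEs play for external regret. With long memory they constrain play very little, since each player is assured only the pure maximin value.

Several questions remain. The algorithms of Theorem 4.2(ii) share a schedule and observe all actions, and we do not know which outcomes natural uncoupled algorithms select. We do not claim that the rate $(m/T)^{1/3}$ is optimal, and the constant $H$ in part (i) is not explicit. It would also be useful to have a description like that of Proposition 4.4 for swap deviations.

---

# Supplementary Material

## A Proofs of results from Section 3

**Proof of Theorem 3.2.** In the game of Section 3, player 1 plays $x_t^1=t\bmod2$. Player 2 starts with $c$. Afterwards player 2 plays $c$ if $x^1_{t-1}=(t-1)\bmod2$, and $d$ otherwise. The play alternates between $(1,c)$ and $(0,c)$, so $\sigma^\star=\frac12\delta_{(0,c)}+\frac12\delta_{(1,c)}$.

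Player 2 always receives $1$ and has no positive regret. For player 1 and any $m\ge1$, the terms of Definition 3.1 are as follows.

| deviation | $t$ even | $t$ odd |
|---|---|---|
| $0$ | $-1$ | $1/2$ |
| $1$ | $-1/2$ | $0$ |
| $2$ | $-1/3$ | $1/6$ |

Hence $P(T)\le1/2$.

Now take a policy equilibrium $(\gamma,\pi)$ with memory $m'$ whose distribution of play is $\sigma=p\,\delta_{(0,c)}+(1-p)\,\delta_{(1,c)}$. We claim that $p=1$. If $p=0$, player 1 earns $1/2$ and gains by deviating to action $2$. So $p>0$.

Run the chain from $\gamma$ with independent draws $(g_t^1,g_t^2)\sim\pi$. Almost surely player 2 always plays $c$. For $t>m'$, the actions $x_t^1=g_t^2(c,\dots,c)$ are therefore independent, and each equals $0$ with probability $p$. At $t=2m'+1$, the event $h_t^1=(0,\dots,0)$ has probability $p^{m'}>0$ and is independent of $g_t^1$. On this event $g_t^1(0,\dots,0)=x_t^2=c$. It follows that $g^1(0,\dots,0)=c$ with $\pi$-probability one. Deviating to $0$ thus earns $1$, and the equilibrium inequality forces $p=1$.

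The distributions of play of policy equilibria with memory $m'$ form a compact set, because the conditions on $(\gamma,\pi)$ are closed. Their convex hull is therefore compact. A convex combination equal to $\sigma^\star$ could only use distributions supported on $\{(0,c),(1,c)\}$, and the only one available is $\delta_{(0,c)}$. So $\sigma^\star$ lies outside the hull, at positive distance. ∎

## B Proofs of results from Section 4

We use two published results.

**Hoffman's bound** (Hoffman, 1952). If the polyhedron $\{v:Mv\le b\}$ is nonempty, there is a constant $H_0$ such that every point $v$ is within $\ell_1$ distance $H_0\|(Mv-b)_+\|_\infty$ of it.

**Bandit swap regret** (Blum and Mansour, 2007). For each number of arms $k$ there is a constant $c_k$ with the following property. For each horizon $K$ there is a bandit algorithm whose choices $a_1,\dots,a_K$ satisfy $\mathbb E\sum_{j\le K}[R_j(\phi(a_j))-R_j(a_j)]\le c_k\sqrt K$, for all fixed rewards $R_j:[k]\to[0,1]$ and all $\phi:[k]\to[k]$.

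### B.1 Proof of Theorem 4.2(i)

For $1\le t\le m$ define a record $z_t=(h_t,x_t,g_t)$ by reading the indices in $h_t=(x_{t-m},\dots,x_{t-1})$ modulo $T$ and setting $g_t^i\equiv x_t^{-i}$. Let $\bar\mu$ be the empirical distribution of $z_1,\dots,z_T$.

We have $h_t^+=h_{t+1}$ for all $t$ modulo $T$, so $h$ and $h^+$ have the same law under $\bar\mu$. Since $r_{i,\phi}\le1$, we have $\mathbb E_{\bar\mu}[r_{i,\phi}]\le(P(T)+m)/T$. Also, $\bar\mu$ is a mixture giving weight $1-m/T$ to $\hat\mu_T$, so $\|\bar\mu-\hat\mu_T\|_1\le2m/T$. This proves the first claim.

The distribution $\bar\mu$ violates the linear constraints defining the nonempty polytope $\mathcal E_m$ by at most $(P(T)+m)/T$. Hoffman's bound gives the second claim with $H=H_0+2$. ∎

### B.2 Proof of Theorem 4.2(ii)

Phase $q=1,2,\dots$ consists of $q$ blocks of $m(q+2)$ rounds each. The first $m$ rounds of a block are its *warm-up*, and the last $mq$ are its *core*. If $t$ is a core round, then rounds $t-m,\dots,t$ lie in one block, outside its warm-up.

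Let $Q$ be the phase containing round $T$. Then $T\ge\sum_{q<Q}mq^2\ge m(Q-1)^3/3$. For $T\ge m$ this gives $Q\le3(T/m)^{1/3}$, and so

$$mQ^2\le9\,m^{1/3}T^{2/3}.\tag{1}$$

**Lemma B.1 (schedule).** *There is a sequence of records $z_t^*=(h_t^*,x_t^*,g_t^*)$ such that $h_t^*=(x^*_{t-m},\dots,x^*_{t-1})$ whenever $t$ is not a warm-up round, and such that for every $Q$ and every round $T'$ in the first $Q$ phases,*

$$\Big\|\sum_{t\le T'}\big(\operatorname{out}(\delta_{z_t^*})-\operatorname{out}(\mu)\big)\Big\|_1\le CmQ^2,\qquad\sum_{t\le T'}r_{i,\phi}(z_t^*)\le\epsilon T'+CmQ^2 .$$

*Proof.* Call a sequence of records a *path* if the window of each record is the $h^+$ of the preceding one. Draw a first record from $\mu$. Draw each later record from $\mu$ conditioned on its window being the $h^+$ of the preceding one. By condition 1 of Definition 4.1 this is well defined, and it gives a stationary Markov chain whose records all have law $\mu$.

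For a path of length $L$, let $e$ be the sum of $\operatorname{out}(\delta_z)-\operatorname{out}(\mu)$ over its records. Then $\|e\|_2\le CL$, and $e$ has mean zero for the random path above. So for any vector $v$, some path of length $L$ has $\langle e,v\rangle\le0$.

As in Blackwell (1956), fill the blocks one at a time, choosing for block $k$ a path with $\langle e_k,e_1+\dots+e_{k-1}\rangle\le0$. Then $\|e_1+\dots+e_k\|_2^2\le\sum_{j\le k}\|e_j\|_2^2$. The first $Q$ phases have at most $Q^2$ blocks, each of length at most $3mQ$. Complete blocks thus contribute a vector of Euclidean norm at most $CmQ^2$, and an incomplete block adds at most $CmQ$. The dimension of $\operatorname{out}(\mu)$ does not depend on $m$, so the first bound follows.

The second bound follows from the first, because $\mathbb E[r_{i,\phi}]=u_i(\sigma_{i,\phi})-u_i(\sigma)$ is a linear function of the outcome with coefficients in $[-1,1]$. The claim about windows holds because each block is a path. ∎

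**The algorithm.** Player $j$ *departs* in round $t$ if $t$ is not a warm-up round and $x_t^j\ne x_t^{*j}$. The *initiators* of a block are the players who depart in the earliest round of that block in which anyone departs.

Player $i$ is initially *active*. At the start of phase $q$, an active player privately draws an *audit* $(\tau,\chi)$. It is uniform over the $mq^2|\Phi_i|$ pairs consisting of a core round $\tau$ of the phase and a map $\chi\in\Phi_i$. In round $t$, the player looks at the earlier rounds of the current block and acts as follows.

1. If nobody has departed, or $i$ is the sole initiator, play $\chi(x_t^{*i})$ when $\tau-m\le t<\tau$, and $x_t^{*i}$ otherwise.
2. If some $j\ne i$ is the sole initiator, play the coordinate of $g_t^{*j}(h_t^j)$ that belongs to $i$.
3. If there are several initiators, play $x_t^{*i}$.

In particular, an active player follows the schedule in every warm-up. At the end of the phase, player $i$ *quits* if either of the following holds.

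- **(T1)** At least $n$ blocks of the phase had an initiator other than $i$.
- **(T2)** The block containing $\tau$ had no initiator other than $i$, and $x_\tau^{-i}\ne g_\tau^{*i}(h_\tau^i)$.

A player who quits runs the following mini-batch algorithm forever, with fresh randomness, as in Arora et al. (2012). Epoch $s=1,2,\dots$ has $4^s$ batches of $m2^s$ rounds. A new copy of the bandit swap regret algorithm, with horizon $4^s$, picks one action for each batch. Its reward is the utility collected after the first $m$ rounds of the batch, divided by $m2^s$.

**Lemma B.2 (self-play).** *If all players use this algorithm, nobody ever quits. Moreover, $z_t=z_t^*$ in every core round of a block that contains no audit.*

*Proof.* Suppose all players are active at the start of a phase. By rule 1, a player can be an initiator only in the block of their own audit. At most $n-1$ blocks therefore have an initiator other than $i$, and (T1) fails.

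For (T2), suppose the block containing $\tau$ has no initiator other than $i$. If $i$ departed before round $\tau$, rule 2 makes the others play $g_\tau^{*i}(h_\tau^i)$. If not, nobody departed before round $\tau$, and no other player departs in round $\tau$, since that player would be an initiator. Then $h_\tau^i=h_\tau^{*i}$ and $x_\tau^{-i}=x_\tau^{*-i}=g_\tau^{*i}(h_\tau^i)$. So (T2) fails, and by induction over the phases nobody quits.

In a block without audits everyone follows the schedule, so $h_t=h_t^*$ and $x_t=x_t^*$ in its core. For such a round $t$, consider the replay that defines $g_t^i(w)$. It takes place inside the block, after the warm-up, with the same audits. If $w=h_t^{*i}$, its result is $x_t^{*-i}=g_t^{*i}(w)$. Otherwise $i$ becomes the sole initiator before round $t$, and rule 2 gives $g_t^{*i}(w)$. Hence $g_t=g_t^*$. ∎

**Proof of (b).** In phase $q$, at most $2mq+nm(q+2)$ rounds lie outside the cores or in a block with an audit. By Lemma B.2, $z_t=z_t^*$ in all but $CmQ^2$ of the first $T$ rounds. Both bounds now follow from Lemma B.1, inequality (1) and $T-m\ge T/2$. ∎

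**Proof of (c).** Let the adversary play $x_t^{*-i}$ in warm-up rounds and $g_t^{*i}(h_t^i)$ in all other rounds. It departs in a block only in rounds after $i$ has departed, so (T1) never holds. By its definition, (T2) never holds either. Thus $x_t=x_t^*$ outside one block per phase, and we conclude as in (b). ∎

For (a), fix a player $i$ and an $m$-memory bounded adversary $(\tilde g_t)$. Call a block *clean* if $\tilde g_t(h_t^{*i})=x_t^{*-i}$ in all of its rounds after the warm-up. Call a pair $(t,\phi)$ *bad* if $t$ is a core round of a clean block and

$$\tilde g_t(\phi(h_t^{*i}))\ne g_t^{*i}(\phi(h_t^{*i})).$$

If phase $q$ has more than $n$ blocks that are not clean, put $\beta_q=1$. Otherwise let $\beta_q$ be the fraction of the possible audits of phase $q$ that are bad. The numbers $\beta_q$ are not random. Let $\alpha_q$ be the probability that $i$ is active in phase $q$.

**Lemma B.3 (detection).** $\sum_q\alpha_q\beta_q\le1$.

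*Proof.* We show that a player who is active in phase $q$ quits at its end with conditional probability at least $\beta_q$. Then $\alpha_q\beta_q\le\alpha_q-\alpha_{q+1}$, and the sum telescopes.

Suppose more than $n$ blocks are not clean. At least $n$ of them do not contain $\tau$. In each of these, $i$ follows the schedule until someone else has departed. The adversary does depart, at the first round after the warm-up with $\tilde g_t(h_t^{*i})\ne x_t^{*-i}$. So (T1) holds surely.

Otherwise $(\tau,\chi)$ is bad with probability $\beta_q$. In that case its block is clean, so the adversary can depart there only in rounds after $i$ has departed. The block therefore has no initiator other than $i$, and rule 1 gives $h_\tau^i=\chi(h_\tau^{*i})$. Since the pair is bad, (T2) holds. ∎

**Proof of (a).** Fix $\phi\in\Phi_i$, and let $T'$ be the last round up to $T$ in which $i$ is active. Call a round $t\le T'$ *regular* if it lies in the core of a clean block without the audit of $i$, and $(t,\phi)$ is not bad. In a regular round we have $h_t^i=h_t^{*i}$ and $x_t=x_t^*$, and the response to $\phi(h_t^i)$ is the scheduled one. Its term in $P_i(T,\phi)$ is therefore $r_{i,\phi}(z_t^*)$.

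The number of irregular rounds in an active phase $q$ is at most

$$2mq+(n+1)\,m(q+2)+3\beta_q|\Phi_i|\,mq^2 .$$

Indeed, if at most $n$ blocks are not clean, the three terms cover the rounds outside the cores, the blocks that are audited or not clean, and the bad pairs. Otherwise $\beta_q=1$, and the last term covers the whole phase.

By Lemma B.3, the expected number of irregular rounds is at most

$$CmQ^2+3|\Phi_i|\,mQ^2\sum_q\alpha_q\beta_q\le CmQ^2 .$$

In an irregular round the regret term, taken to be $0$ for $t\le m$, exceeds $r_{i,\phi}(z_t^*)$ by at most $2$. Lemma B.1 holds for every value of $T'$. So the expected regret up to round $T'$ is at most $\epsilon T+CmQ^2$.

It remains to bound the regret after quitting. Condition on the quitting time. For batch $j$ of epoch $s$, put

$$R_j(a)=\frac1{m2^s}\sum_tu_i\big(a,\tilde g_t(a,\dots,a)\big),$$

where $t$ ranges over the batch without its first $m$ rounds. These rewards are fixed and lie in $[0,1]$. The bandit algorithm observes $R_j(a_j)$ for its choice $a_j$, and the policy regret in those rounds equals $m2^s[R_j(\phi(a_j))-R_j(a_j)]$.

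Apply the bandit bound with $R_j$ replaced by zero for the batches not completed by round $T$. This does not affect the choices in completed batches. Adding the first $m$ rounds of each batch and one incomplete batch, epoch $s$ contributes at most $m2^s\cdot C2^s+m4^s+m2^s\le Cm4^s$ in expectation. An epoch that starts by round $T$ has $m8^{s-1}\le T$. The sum over epochs is thus at most $Cm^{1/3}T^{2/3}$. Together with (1), this proves (a) and completes the proof of Theorem 4.2. ∎

### B.3 Proof of Corollary 4.3

Realize each player's seed as a family of independent draws, one from the prescribed mixed action for every round and every history of the opponent. Condition on the draws for rounds before $t$. The window $h_t$ is then fixed, and the values $g_t^i(w)$ are independent with laws $p_t^i(w)$. Let $\pi_t$ be their joint law, and put

$$\mu_T'=\frac1{T-m}\sum_{t=m+1}^T\delta_{h_t}\times\pi_t .$$

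Each coordinate of $\hat\mu_T-\mu_T'$ is an average of bounded martingale differences. It tends to zero almost surely, by Azuma's inequality and the Borel–Cantelli lemma. By Theorem 4.2(i), $\mu_T'$ converges to $\mathcal E_m$. Up to the first $m$ rounds, $\operatorname{out}(\mu_T')$ is the tuple of averages in Definition 4.7 of ADMM. This gives the first claim.

Under the additional hypothesis, let $\pi$ be the product of the laws $p^i(w)$. Since $\|\pi_t-\pi\|_1\le\sum_{i,w}\|p_t^i(w)-p^i(w)\|_1$, every limit point of $\mu_T'$ has the form $\gamma\times\pi$. It also belongs to $\mathcal E_m$, so its outcome is in $S_m$. Compactness finishes the proof. ∎

### B.4 Proofs of results from Section 4.3

For each $i$ and $a\in\mathcal A_i$, fix $b_i(a)\in\mathcal A_{-i}$ with $u_i(a,b_i(a))=\underline u_i(a)$.

**Proof of Proposition 4.4.** We first show that $\sigma\in\Sigma_m$ if and only if some stationary process $(x_t)_{t\in\mathbb Z}$ with marginal $\sigma$ satisfies, for all $i$ and $a$,

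$$\underline u_i(a)+\mathbb E\Big[\mathbf 1\{h_t^i=(a,\dots,a)\}\,\big(u_i(a,x_t^{-i})-\underline u_i(a)\big)\Big]\le u_i(\sigma).\tag{2}$$

Given $\mu\in\mathcal E_m$, use the two-sided version of the stationary chain in the proof of Lemma B.1. Deviating to $a$ earns $u_i(a,x^{-i})$ when $h^i=(a,\dots,a)$, and at least $\underline u_i(a)$ otherwise. This gives (2). Conversely, given the process, take $(h,x)=(h_t,x_t)$. Set $g^i(h^i)=x^{-i}$, and $g^i(w)=b_i(w(m))$ for $w\ne h^i$. The utility of deviating to $a$ is then the left side of (2).

The left side of (2) is nonincreasing in $m$, so $\Sigma_m\subseteq\Sigma_{m+1}$. Independent draws from a CCE, with $g^i\equiv x^{-i}$, show that $\mathrm{CCE}\subseteq\Sigma_1$.

Next let a *state* be a pair $s=(y,\ell)\in\mathcal A\times\{1,\dots,m\}^n$. Define $N(s,x)=(x,\ell')$, where $\ell_i'=\min\{\ell_i+1,m\}$ if $x^i=y^i$, and $\ell_i'=1$ otherwise. Consider the distributions $\nu$ over pairs $(s,x)$ such that

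- $s$ and $N(s,x)$ have the same law, and
- (2) holds with the indicator $\mathbf 1\{y^i=a,\ \ell_i=m\}$, where $\sigma$ is the law of $x$.

They form a polytope of the stated size. A process satisfying (2) gives such a $\nu$: let $y=x_{t-1}$, and let $\ell_i$ be the length of the final constant run in $h_t^i$.

Conversely, such a $\nu$ gives a stationary Markov chain $(s_t,x_t)_{t\in\mathbb Z}$ with marginal $\nu$ and $s_{t+1}=N(s_t,x_t)$. In this chain $y_t=x_{t-1}$. Induction on $k\le m$ shows that $\ell_{t,i}\ge k$ exactly when $x^i_{t-k}=\dots=x^i_{t-1}$. The two indicators therefore agree, and (2) holds. ∎

**Proof of Theorem 4.5.** Deviating to a maximin action earns at least $v_i$ whatever the response. Hence $\Sigma_m\subseteq V_0$.

Given $\sigma\in V_0$, draw $h(1),\dots,h(m),x$ independently from $\sigma$. Let $k_i$ be the last position at which $x^i$ occurs in $h^i$, or $k_i=m$ if there is none. Put $g^i(h^i)=x^{-i}$, and $g^i(w)=b_i(w(k_i))$ for $w\ne h^i$. The law of this record satisfies condition 1 of Definition 4.1.

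*Fixed actions.* Let $\sigma\in V_{1/m}$, $a\in\mathcal A_i$ and $p=\Pr[x^i=a]$. Deviating to $a$ earns at most $p^m\,\mathbb E[u_i(a,x^{-i})]+(1-p^m)v_i$. Also $\mathbb E[u_i(a,x^{-i})]\le u_i(\sigma)+1-p$. The gain from deviating is therefore at most

$$p^m(1-p)-\frac{1-p^m}{m}=(1-p)\Big(p^m-\frac{1+p+\dots+p^{m-1}}m\Big)\le0 .$$

*Arbitrary maps.* Let $\sigma\in V_0$ and $\phi\in\Phi_i$. Let $E$ be the event that $\phi(h^i)=h^i$, and let $F$ be the event that $x^i$ does not occur in $h^i$. On $E\setminus F$ we have $y_{i,\phi}=x$. Outside $E\cup F$, the response is $b_i(\phi(x^i))$, so $u_i(y_{i,\phi})\le v_i$. Thus

$$u_i(y_{i,\phi})\le\mathbf 1_E\,u_i(x)+(1-\mathbf 1_E)\,v_i+\mathbf 1_F .$$

The event $E$ is independent of $x$, and $v_i\le u_i(\sigma)$. With $p_a=\Pr[x^i=a]$, we obtain

$$\mathbb E[r_{i,\phi}]\le\Pr[F]=\sum_ap_a(1-p_a)^m\le\sum_ap_ae^{-mp_a}\le|\mathcal A_i|/m .$$

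*Sharpness.* Choose $\theta$ with $\delta<\theta<1/m$, and put $\eta=\theta-\delta$. On $\{0,1\}\times\{c,d\}$, let $u_1(0,c)=1$, $u_1(0,d)=1-\theta$ and $u_1(1,\cdot)=0$. Let $u_2$ be the indicator of $(0,c)$. Then $v_1=1-\theta$ and $v_2=0$. The distribution $\sigma=(1-\eta)\delta_{(0,c)}+\eta\,\delta_{(1,c)}$ gives both players $1-\eta$, so it lies in $V_\delta$.

Suppose $\sigma$ is the distribution of play of some $\mu\in\mathcal E_m$. By stationarity each $h(k)$ has law $\sigma$, so $h^1=(0,\dots,0)$ with probability at least $1-m\eta$. On this event $g^1(0,\dots,0)=x^2=c$. Deviating to $0$ therefore earns at least $1-m\eta\theta>1-\eta$, a contradiction. ∎

**Proof of Corollary 4.6.** Comparison with a maximin action gives $u_i(\hat\sigma_T)\ge v_i-P(T)/(T-m_T)$. So every limit lies in $V_0$. Conversely, for $\sigma\in V_0$, apply Theorem 4.2(ii) to the approximate equilibrium of Theorem 4.5 with $m=m_T$. Both regret bounds become $C(T/m_T+m_T^{1/3}T^{2/3})=o(T)$, and $\|\hat\sigma_T-\sigma\|_1\le C(m_T/T)^{1/3}\to0$. ∎

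**Proof of Theorem 4.7.** *Part 1.* Let $\bar x$ be an optimal profile, and let $x=(b_2(\bar x^2),b_1(\bar x^1))$. For $\sigma\in\Sigma_m\subseteq V_0$,

$$W(\sigma)\ge v_1+v_2\ge u_1(\bar x^1,x^2)+u_2(x^1,\bar x^2)\ge\lambda\,\mathrm{OPT}-\kappa W(x)\ge(\lambda-\kappa)\,\mathrm{OPT}.$$

Also $W(\sigma)\ge0$. For equality, put $\xi=\frac12\max\{\lambda-\kappa,0\}\le\frac12$ and consider this game.

| | $0$ | $1$ | $2$ |
|---|---|---|---|
| $0$ | $(\xi,\xi)$ | $(\xi,1-\xi)$ | $(\xi,1-\xi)$ |
| $1$ | $(1-\xi,\xi)$ | $(1-\xi,\xi)$ | $(\xi,1-\xi)$ |
| $2$ | $(1-\xi,\xi)$ | $(\xi,1-\xi)$ | $(1-\xi,\xi)$ |

The welfare is $2\xi$ at $(0,0)$ and $1$ elsewhere. If $x\ne(0,0)$, the left side of the smoothness inequality is at least $2\xi\ge\lambda-\kappa$, which suffices. If $x=(0,0)$, it is at least $W(\bar x)$. So the game is $(\lambda,\kappa)$-smooth.

Every action has $\underline u_i(a)=\xi$, and we may take $b_i(0)=0$. Consider the record in which $x$ and all entries of $h$ equal $(0,0)$, and $g^i(w)=b_i(w(m))$. Every deviation earns $\xi$, so the point mass at this record is an equilibrium. It is a product distribution, hence a policy equilibrium of ADMM, and its welfare is $2\xi$.

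*Part 2.* Convert costs to utilities in $[0,1]$ by a decreasing affine map. Let $\bar x$ be optimal, and let $c_e(k)$ be the cost of resource $e$ under load $k$. Since $\Sigma_m\subseteq V_0$, the expected cost of player $i$ is at most $\sum_{e\in\bar x^i}c_e(n)\le n\sum_{e\in\bar x^i}c_e(1)$. This is at most $n$ times the cost of $i$ at $\bar x$.

For the lower bound, take $n$ parallel links with $c_e(k)=k$. Consider the record in which everyone uses link $1$ in both $h$ and $x$, and $g^i(w)$ sends all other players to link $w(m)$. Every deviation costs $n$, so the point mass at this record is an equilibrium. Its total cost is $n^2$, and the optimum is $n$. ∎

## C A simple example of a correlated policy equilibrium

Take the game of Section 3 with $m=1$ and fixed-action deviations. For $a\in\{0,1\}$, let $z^{(a)}$ be the record with

$$h=(a,c),\qquad x=(1-a,c),\qquad g^2\equiv1-a,\qquad g^1(w)=\begin{cases}c&w=a,\\ d&w\ne a.\end{cases}$$

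Let $\mu$ be uniform on $z^{(0)}$ and $z^{(1)}$. Both $h$ and $h^+$ have law $\sigma^\star$. Player 2 receives the maximal utility. Player 1 receives $3/4$, while the three deviations earn $1/2$, $1/2$ and $2/3$. So $\mu\in\mathcal E_1$.

If $g$ were drawn independently of $h$ with the same marginals, player 2 would play $d$ half of the time, and stationarity would fail.
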